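\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Lip}{\mathop{\rm Lip}}
\newcommand{\pf}{\noindent{\sc Proof:} }

\begin{document}

\title{The limits of forecasting for Gibbs processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional distribution of the next symbol of an ergodic time series can be estimated at all times, almost surely, provided that it depends continuously on the past. We determine what can be done for Gibbs processes, where continuity is assumed for the distribution of a symbol given both the past and the future. Let $v_k$ be the modulus of this continuity. One estimator is consistent whenever $v_k=o(1/k)$, but for some constant $C$ no estimator is consistent for all processes with $v_k\le C/k$. Morvai and Weiss considered schemes which may abstain but must eventually forecast at all times on Markov chains. We show that such a scheme exists for every prescribed rate of decay of $v_k$, however slow, and that none exists for the class of all Gibbs processes. The positive results hold for every finite alphabet. The counterexamples use eight letters.
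\end{abstract}

\section{Introduction and Statement of Results}

Let $\{X_n\}_{n=-\infty}^{\infty}$ be a stationary and ergodic time series with values in a finite alphabet $\cal X$. Write $X_m^n=(X_m,\dots,X_n)$ and
$$
p_n=P(X_{n+1}\in\cdot\,|X_0^n),
$$
and let $\|p-q\|=\max_A|p(A)-q(A)|$. The forecasting problem of Cover \cite{Cover} can be posed for any class $\cal C$ of such processes.

\bigskip
\noindent{\bf Problem 1}

{\it Can one find estimators $f_n$ with $\|f_n(X_0^n)-p_n\|\to0$ almost surely for every process in $\cal C$?}

\bigskip
\noindent
For the class of all ergodic processes one cannot, by a theorem of Bailey \cite{Bailey} (see also Ryabko \cite{Ryabko} and Gy\"orfi, Morvai and Yakowitz \cite{GMY}). Morvai \cite{Morvai} restored consistency by forecasting only along a very sparse sequence of stopping times. Morvai and Weiss \cite{MWlim} then asked whether such a scheme can avoid abstaining when the process is simple. Here and below, a Markov chain is stationary, ergodic and of arbitrary finite order.

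\bigskip
\noindent{\bf Problem 2}

{\it Can one find stopping times $\lambda_1<\lambda_2<\cdots$ and estimators $h_n$ with $\|h_n(X_0^{\lambda_n})-p_{\lambda_n}\|\to0$ almost surely for every process in $\cal C$, and with $\lambda_{n+1}=\lambda_n+1$ eventually almost surely for every Markov chain?}

\bigskip
\noindent
The known answers are in terms of the distribution of $X_1$ given $X_{-\infty}^0$. For the class of processes for which it has a continuous version, Problem~1 is solved in Morvai and Weiss \cite{MWfor}, and no rate of continuity is needed. If continuity is only required on a set of probability one, then even Problem~2 has no solution. This is the theorem of \cite{MWlim}.

There is a second classical notion of regularity, which comes from statistical mechanics and does not depend on the direction of time.

\bigskip
\noindent{\sc Definition}
A stationary process is {\it Gibbs} if $P(X_0=a|X_i,\ i\ne0)$ has a continuous and strictly positive version $\gamma(a|x)$. Its {\it modulus} is
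$$
v_k=\sup\{|\log\gamma(a|x)-\log\gamma(a|x')|:\ a\in{\cal X},\ x_i=x'_i\mbox{ for }0<|i|\le k\}.
$$

\bigskip
\noindent
Neither kind of continuity implies the other, see Fern\'andez, Gallo and Maillard \cite{FGM} and Bissacot, Endo, van Enter and Le Ny \cite{BEEL}. Prediction for Gibbs processes has been studied under conditions which make the one-sided probabilities regular. For example, the guessing bounds of Chazottes, Gallo and Takahashi \cite{CGT} apply to long-range Ising models with decay exponent above two, for which $\sum v_k<\infty$. We know of no earlier impossibility result for Gibbs processes. The counterexample in \cite{MWlim} has forbidden words, so it is not Gibbs. A discontinuity such as the one in \cite{BEEL} is not by itself an obstacle, since a single known process can always be forecast.

We find the boundary of solvability for both problems. For Problem~1 it lies at the rate $1/k$.

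\begin{theorem}\label{T1}
For every finite alphabet, Problem~1 has a solution for the class of ergodic Gibbs processes with $\limsup_k kv_k<1/4$. In particular it has one for the class with $v_k=o(1/k)$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\cal X$ have eight letters. There are constants $C<\infty$ and $c>0$ such that, whatever the estimators $f_n$, some ergodic Gibbs process with $v_k\le C/k$ for all $k\ge1$ satisfies
$$
\limsup_{n\to\infty}\|f_n(X_0^n)-p_n\|\ge c\quad\mbox{almost surely.}
$$
\end{theorem}

For Problem~2 the rate makes no difference. What matters is whether some rate is known in advance.

\begin{theorem}\label{T3}
For every finite alphabet and every positive sequence $\omega_k\to0$, Problem~2 has a solution for the class which consists of all ergodic Gibbs processes with $v_k=O(\omega_k)$ together with all Markov chains.
\end{theorem}

\begin{theorem}\label{T4}
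Let $\cal X$ have eight letters. Suppose that the strictly increasing stopping times $\lambda_n$ are eventually consecutive, almost surely, for every Markov chain. Then, whatever the estimators $h_n$, some ergodic Gibbs process satisfies
$$
\limsup_{n\to\infty}\|h_n(X_0^{\lambda_n})-p_{\lambda_n}\|\ge 1/4\quad\mbox{almost surely.}
$$
\end{theorem}

\noindent{\bf Remark:}
For $0<a\le1$, the Gibbs processes with $v_k=O(k^{-a})$ thus form a class on which abstention is unavoidable, and on which the kind of scheme sought in \cite{MWlim} does exist. We have not proved Theorems \ref{T2} and \ref{T4} for a binary alphabet.

\bigskip
Theorem~\ref{T1} follows by combining a method of Berbee \cite{Berbee} with \cite{MWfor}. The main work is in Theorem~\ref{T2}. As in \cite{Ryabko,GMY,MWlim}, we defeat the estimator in stages, at first occurrences of rare words. The new difficulty is that in a Gibbs process a rare word must have almost the same effect as its many near copies, and these can reveal that effect in advance. We hide independent signs behind the words of an error-correcting code. Their influence is too weak to matter by itself, and we use a phase transition to amplify it.

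\section{Proof of Theorem~\ref{T1}}

Since $\gamma$ is bounded below, every word has positive probability. The law of a block given all other symbols is obtained from $\gamma$ by changing one symbol at a time (see \cite[Chapter 1]{Georgii}). Explicitly, fix a letter $o$. Given $y$ at the positions $\le0$ and $z$ at the positions $>n$, the probability of $x_1^n$ is proportional to
\begin{equation}\label{prod}
\prod_{i=1}^nF_i,\qquad F_i=\frac{\gamma(x_i|x^{(i)})}{\gamma(o|x^{(i)})},
\end{equation}
where $x^{(i)}$ is the sequence $(y,o,\dots,o,x_i,\dots,x_n,z)$ seen from position $i$. Let $\pi_n(y,z)$ be the resulting law of $x_1$, and put
$$
\eta_n=\sup_{y,z,z'}\|\pi_n(y,z)-\pi_n(y,z')\|,\qquad u_t=\exp\Big(-4\sum_{m=0}^{t-1}v_m\Big).
$$
The next lemma adapts the random range argument of \cite{Berbee}.

\begin{lemma}\label{Lcut}
If $\sum u_t=\infty$ then $\eta_n\to0$. If $\sum v_m<\infty$ then $\eta_n=O(1/n)$.
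\end{lemma}

\pf
Fix $y$. Then $F_i$ is a function of the symbols at positions $\ge i$. Let $F_i^m$ be its minimum over the symbols at positions $>i+m$. This increases with $m$, and $e^{-2v_m}F_i\le F_i^m\le F_i$.

Draw blocks $x$ and $x'$ independently from (\ref{prod}), with $z$ and $z'$ respectively. Given them, draw independent integers $R_1,\dots,R_n\ge0$ with
$$
P(R_i\le m|x,x')=\frac{F_i^m(xz)F_i^m(x'z')}{F_i(xz)F_i(x'z')}\ge e^{-4v_m}.
$$
The joint probability of $(x,x',R)$ is proportional to a product whose $i$th factor is a symmetric function of the restrictions of $xz$ and $x'z'$ to $[i,i+R_i]$. Call $t\ge1$ a {\it cut} if $i+R_i\le t$ for all $1\le i\le t$. When $t\le n$ is a cut, exchanging $x$ and $x'$ on $[1,t]$ preserves the joint probability. So the distance between the laws of $x_1$ and $x'_1$ is at most the probability that there is no cut in $[1,n]$.

This probability can only grow if the $R_i$ are replaced by i.i.d.\ variables with distribution function $e^{-4v_m}$. The cuts then form a renewal process, and $t$ is a cut with probability $u_t$. If $\sum u_t=\infty$, the first cut is almost surely finite. If $\inf u_t>0$, it has finite mean. The lemma follows.

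\bigskip
If $\limsup kv_k<1/4$, then $\sum u_t=\infty$. For a fixed $z$, the function $y\mapsto\pi_n(y,z)$ is continuous, and it is almost surely within $\eta_n$ of $P(X_1\in\cdot\,|X_{-\infty}^0=y)$. As the process has full support, these functions converge uniformly to a continuous version of that conditional distribution. The estimator of \cite{MWfor} is almost surely consistent for $p_n$ for every ergodic process on a finite alphabet which has such a version. This proves Theorem~\ref{T1}.

\section{Proof of Theorem~\ref{T2}}

We first describe a general construction, which will also serve for Theorem~\ref{T4}.

\bigskip
\noindent{\bf Step 1. Tags.}
Our processes have the form $X_i=(V_i,Z_i,U_i)\in\{-1,1\}^3$. Here $V$ is an ergodic Gibbs process and $Z$ is an independent sequence of fair signs. Given $V$ and $Z$, the $U_i$ are independent with means $B_i\in[-1/2,1/2]$, where $B_i$ is a fixed function of $(V,Z)$ seen from position $i$. Such an $X$ is a stationary coding of $V$ and an independent i.i.d.\ sequence, so it is ergodic. The mean $B_i$ will be a sum of terms which we call tags.

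For large $\ell$ there is a set $W$ of $\lfloor e^{\ell/40}\rfloor$ words in $\{-1,1\}^\ell$ with the following property. If $w\in W$ is laid over $w'\in W$ with an offset of at most $\ell/2$, they disagree in at least $\ell/8$ places, unless $w=w'$ and the offset is zero. Indeed, for random words each of these requirements fails with probability at most $e^{-\ell/16}$, by Hoeffding's inequality, and there are at most $\ell e^{\ell/20}$ requirements.

Put $\delta=10^{-4}$ and, with Hamming distance,
$$
\psi_w(t)=\max\Big(0,\ 1-\frac{{\rm dist}(Z_{t-\ell+1}^t,w)}{\delta\ell}\Big).
$$
Call $(w,t)$ a {\it match} if $w\in W$ and $\psi_w(t)>0$. Then:
\begin{itemize}
\item[(M1)] The times of two distinct matches differ by more than $\ell/2$.
\item[(M2)] A window with at most $\delta\ell$ minus signs gives no match. (Taking offset one shows that every $w$ has at least $\ell/16$ minus signs.)
\end{itemize}

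A {\it tag} is specified by $\ell$ and $W$, integers $D\ge0$ and $K,k\ge1$ with $2D+K+k\le\delta\ell$, an amplitude $b>0$, a function $s:\{-1,1\}^k\to[-1,1]$, and signs $\theta(w,d)$ for $w\in W$, $1\le d\le K$. For each match $(w,t)$ and each $d$, the tag adds
$$
b\,\psi_w(t)\,\theta(w,d)\,s(V_{n+1}^{n+k}),\qquad\mbox{where } n=t+2D+K,
$$
to $B_{t+D+d}$. By (M1), it changes each $B_i$ by at most $b$. The {\it range} and the {\it cost} of the tag are
$$
R=\ell+2D+K+k,\qquad \kappa=b(1+K\Lip s),
$$
where $\Lip s$ is the largest change in $s$ caused by changing one coordinate. The contribution to $B_i$ depends only on $Z$ in $(i-R,i)$ and on $V$ in $(i,i+R)$.

Tags will be added one after another. We always keep $\sum b_j\le1/2$, and we take the $D$ of a new tag to be at least the range of every earlier tag.

\begin{lemma}\label{Lmod}
If $\kappa^*=\sum_j\kappa_j<\infty$, then $X$ is Gibbs and
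$$
v_m(X)\le2v_m(V)+40(1+\kappa^*)\sum_{j:\,2R_j>m}\kappa_j.
$$
\end{lemma}

\pf
Change the letter $X_0$, and consider one tag. By (M1), the change of $Z_0$ affects at most four pairs $(w,t)$, and it moves each of their values $\psi_w(t)$ by at most $1/(\delta\ell)$. The change of $V_0$ affects the contribution of at most one match. So the absolute changes in the contributions of the tag, summed over $i$, are at most $4bK/(\delta\ell)+bK\Lip s\le4\kappa$. The mean $B_0$ does not change.

By Bayes' formula, the logarithm of the ratio of the conditional probabilities of the two letters, given all other letters, is the corresponding quantity for $V$ plus the absolutely convergent sum
$$
\Phi=\sum_i\big(\log(1+U'_iB'_i)-\log(1+U_iB_i)\big),
$$
where primes denote values after the change. For $i\ne0$ write $B'_i=B_i+\Delta_i$. The partial derivatives of the $i$th term with respect to $\Delta_i$ and $B_i$ are bounded by $2$ and $4|\Delta_i|$. The term $i=0$ has derivative at most $4$ in $B_0$. Hence deleting all tags with $j>J$ changes $\Phi$ by at most $(12+16\kappa^*)\sum_{j>J}\kappa_j$. What remains depends only on positions within $2R_J$ of the origin. So $\Phi$ is bounded and continuous, and the stated estimate follows.

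\bigskip
\noindent{\bf Step 2. One more tag.}
Consider a process with finitely many tags, to be called the {\it old} process. Let $D$ be at least all their ranges, and let $z$ be a word of length $D$ in the pairs $(Z,U)$. Let $G$ be the value of
$$
\prod_{n-D<i\le n}(1+U_iB_i)
$$
for the old process, when $(Z,U)$ spells $z$ on $(n-D,n]$ and $Z=1$ at the preceding $D$ positions. It is a function of $V$. Given $K,k,b,s$, define
$$
q_\pm(n)=\frac{E\big(1_{\{V_{n+1}=1\}}\,G\,(1\pm bs(V_{n+1}^{n+k}))^K\,\big|\,V_0^n\big)}{E\big(G\,(1\pm bs(V_{n+1}^{n+k}))^K\,\big|\,V_0^n\big)}.
$$
Call the time $n$ {\it $\epsilon$-sensitive} if $|q_+(n)-q_-(n)|\ge\epsilon$. This depends on $V_0^n$ only.

\begin{lemma}\label{Lsur}
Fix the old process, $D$, $z$, $\epsilon>0$ and estimators $f_n$. Let $\ell\to\infty$ along some sequence, with admissible $K,k,b,s$ depending on $\ell$, and put $T=\lceil2^\ell e^{\ell/200}/|W|\rceil$. Suppose that, with probability tending to one, at least $Te^{-\delta\ell}$ times in $[0,T]$ are $\epsilon$-sensitive. Let $F$ be an event determined by $X_0^T$ whose probability for the old process tends to one.

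Then the signs of the new tag can be chosen so that, for the new process, with probability tending to one, $F$ occurs and $\|f_n(X_0^n)-p_n\|\ge\epsilon/2$ for some $n\in[\ell,T]$.
\end{lemma}

\pf
Let $E$ be the event that no $w\in W$ has two matches in $[-R,T]$. A Hamming ball of radius $\delta\ell$ contains at most $e^{\ell/900}$ words. Treating disjoint and overlapping windows separately, and using (M1), we get
$$
P(E^c)\le|W|\,e^{2\ell/900}\big(4T^24^{-\ell}+2T\ell\,2^{-3\ell/2}\big)\to0.
$$

Call $n\in[3\ell,T]$ an {\it occasion} if it is $\epsilon$-sensitive and, with $t=n-2D-K$,
$$
Z_{t-\ell+1}^t\in W,\qquad Z=1\mbox{ on }(t,n-D],\qquad (Z,U)\mbox{ spells $z$ on }(n-D,n].
$$
We count occasions for the old process. Given $V$, we can, with probability tending to one, select $Te^{-\delta\ell}/(3\ell)$ sensitive times in $[3\ell,T]$ which are at least $2\ell$ apart. Given $V$ and the outcomes at the earlier selected times, each of them is an occasion with probability at least $|W|2^{-\ell}8^{-\delta\ell}$. By comparison with a binomial variable, there are at least $e^{\ell/250}$ occasions with probability tending to one.

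Now add the new tag with independent fair signs $\theta(w,d)$. On $E$, each sign enters at most one of $B_0,\dots,B_T$, and each of these means is an affine function of at most one sign. This has two consequences on $E$. First, after averaging over the signs, $X_0^T$ has the same law as for the old process. Second, given $V$, $Z$ and $U_0^T$, the signs are independent, and each takes either value with probability at least $1/4$.

Let $n$ be an occasion with word $w$. Suppose that
\begin{equation}\label{align}
\theta(w,d)\,U_{t+D+d}=\varsigma\qquad\mbox{for all }1\le d\le K,
\end{equation}
where $\varsigma$ is a sign. We claim that, for the process with these fixed signs,
\begin{equation}\label{post}
P(V_{n+1}=1|X_0^n)=q_\varsigma(n).
\end{equation}
Given $V$, the likelihood of $(Z_0^n,U_0^n)$ is proportional to $\prod_{i=0}^n(1+U_iB_i)$, averaged over the $Z_i$ with $i<0$. The factors which involve those $Z_i$ have $i<R$, and so they do not involve $V$ after time $n\ge2R$. The old tags involve $V$ after time $n$ only in the factors with $i>n-D$. By (M1), the only match of the new tag which contributes to positions in $(t,n]$, or brings in $V$ after time $n$, is $(w,t)$. It contributes at the $K$ positions ending with $n-D$, and there the old tags vanish by (M2). So the likelihood is $G\,(1+\varsigma bs)^K$ times a function of the observed data. This gives (\ref{post}).

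At every occasion, the forecast for the event $V_{n+1}=1$ differs by at least $\epsilon/2$ from $q_\varsigma(n)$ for some $\varsigma$ determined by $X_0^n$. On $E$, different occasions use different words. Given $V$, $Z$ and $U_0^T$, the corresponding events (\ref{align}) are therefore independent, each with probability at least $4^{-K}\ge4^{-\delta\ell}$. Since $4^{-\delta\ell}e^{\ell/250}\to\infty$, one of them occurs with probability tending to one. Thus the conclusion holds on average over the signs, and hence for some choice of them. This proves the lemma.

\bigskip
We shall apply the lemma infinitely often, with a fixed $\epsilon$. At the $j$th application we take $\ell_j\ge j$ so large that the conclusion has probability above $1-2^{-j}$. If all later tags have total amplitude $b'$, they change the probability of any word of length at most $T_j+2$ by a factor between $e^{-2b'(T_j+2)}$ and $e^{2b'(T_j+2)}$. Suppose that each amplitude is small enough in terms of the earlier stages. Then, by the Borel--Cantelli lemma, the final process satisfies almost surely, for all large $j$,
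\begin{equation}\label{limit}
F_j\mbox{ occurs, and }\|f_n(X_0^n)-p_n\|\ge\epsilon/3\mbox{ for some }n\in[\ell_j,T_j].
\end{equation}

\bigskip
\noindent{\bf Step 3. The process $V$.}
Let $V$ be a stationary and ergodic Gibbs state of the Ising model with couplings $J(d)=\beta/d^2$ and no external field. Thus configurations are weighted by $\exp\sum_{i<j}J(j-i)V_iV_j$, and $v_m(V)\le8\beta/m$. This is the model whose phase transition was proved by Fr\"ohlich and Spencer \cite{FS}. We fix $\beta\ge5000$ so large that Lemma~\ref{Lperc} below holds. Constants may depend on $\beta$ unless they are called absolute.

Let $\rho_L$ be the Ising measure on $[1,L]$ with free boundary conditions. We use three standard facts.
\begin{itemize}
\item[(I1)] Put $C_1=1+e^{8\beta}$. For $V$ and for $\rho_L$, changing one spin changes the probability of a word by a factor of at most $C_1$. Each value of a spin has conditional probability at least $1/C_1$ given the other spins.
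\item[(I2)] The interaction between an interval of length $L\ge2$ and its complement is $O(\log L)$. Hence, for a constant $C_2$, the law of $V_1^L$ given any set of outside spins has density between $L^{-C_2}$ and $L^{C_2}$ with respect to $\rho_L$. So does the product of the marginals of $\rho_L$ on $[1,t]$ and $(t,L]$.
\item[(I3)] The measure $\rho_L$ is obtained by drawing a random graph on $[1,L]$ and giving its components independent fair signs. This graph stochastically dominates the graph in which each edge $\{i,j\}$ is present independently with probability $\tanh J(|i-j|)\ge1-e^{-J(|i-j|)}$. (These are the Fortuin--Kasteleyn representation and its comparison inequality, see \cite{ACCN}.)
\end{itemize}

The next lemma is a quantitative form of the renormalization of Newman and Schulman \cite{NS}. The overlapping blocks come from Duminil-Copin, Garban and Tassion \cite{DGT}.

\begin{lemma}\label{Lperc}
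Join $i,j\in[1,n]$ independently with probability $1-e^{-J(|i-j|)}$. If $\beta$ is large enough, then for all $n$ there is a component with at least $7n/8$ points, except with probability at most $n^{-4}$.
\end{lemma}

\pf
We prove this by induction, with $7/8$ replaced by $\phi_n=\min(1,7/8+n^{-1/10})$. The values of $n$ below any absolute constant are handled by taking $\beta$ large.

For large $n$ put $d=\lfloor n^{3/4}\rfloor$ and $m=\lfloor n/d\rfloor$. Call the block $((i-1)d,(i+1)d]$, $1\le i<m$, good if its internal edges give a component with at least $2d\phi_{2d}$ points. The large components of consecutive good blocks meet. The probability that two disjoint blocks are bad is at most $m^2(2d)^{-8}\le n^{-4}/2$.

Suppose this does not happen. If some block is bad, then all bad indices lie in a set $\{i,i+1\}$. The other blocks give a connected set in $(0,id]$ and another in $((i+1)d,md]$. Counting over every second block, these have at least $\phi_{2d}(n-4d)$ points together. If one side has fewer than $\sqrt m$ blocks, discard it. Otherwise, note that the edges between the two sides lie inside no block. So the two sets fail to be joined with conditional probability at most
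$$
\exp\Big(-\beta\sum_{1\le a,a'\le\sqrt m}\frac{(3/4)^2}{(a+a'+1)^2}\Big)\le n^{-4}/2,
$$
when $\beta$ exceeds an absolute constant. In all remaining cases, including the one with no bad block, there is a component with at least $\phi_{2d}n-(\sqrt m+5)d$ points. The loss is $O(n^{7/8})$, while $\phi_{2d}-\phi_n$ is of order $n^{-3/40}$. So this number is at least $\phi_nn$, which completes the induction.

\bigskip
Let $y$ be an alternating word of length $k$. As in \cite{BEEL}, it serves to shield the future from the past. The field which it exerts at distance $d$ from one of its ends is an alternating sum, of modulus at most $J(d)$. For a given time $n$, write $\sigma_i=V_{n+i}$, $S(t)=\sigma_1+\dots+\sigma_t$ and $m_t=S(t)/t$.

\begin{lemma}\label{Lrig}
Let $r<k$ be sufficiently large powers of two. Given any value of $V_0^n$ which ends with $y$, with probability at least $1-2/r$ the means $m_r$ and $m_k$ are both $\ge0.4$ or both $\le-0.4$.
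\end{lemma}

\pf
It suffices to prove the same for $m_{t/2}$ and $m_t$, with exceptional probability $2/t$, for each power of two $t$ in $(r,k]$.

Divide $[1,t]$ into cells of length $d=\lfloor\sqrt t\rfloor$ and a shorter remainder. Call a pair of adjacent cells a {\it defect} if the sum of its spins has modulus below $3d/2$. Put $M=\lceil C_2\rceil+1$. Among more than $2M$ defects there are $M$ disjoint ones. By (I3) and Lemma~\ref{Lperc}, this event has $\rho_t$-probability at most $(t(2d)^{-4})^M\le t^{-M}$. By (I2), its conditional probability given $V_0^n$ is at most $1/t$.

For $1\le\tau\le t$ let
$$
I_\tau=\sum_{i\in[1,\tau]}\ \sum_{j\notin[1,\tau]}J(|i-j|)\sigma_i\sigma_j.
$$
Reversing the spins in $[1,\tau]$ multiplies their conditional probability, given all other spins, by $e^{-2I_\tau}$. So $P(I_\tau\le-2\log t\,|V_0^n)\le t^{-4}$. Apart from an event of probability $2/t$, we may therefore assume that there are at most $2M$ defects and that
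\begin{equation}\label{energy}
I_\tau>-2\log t\qquad\mbox{for all }1\le\tau\le t.
\end{equation}

Cut the row of cells at the defects. This gives at most $2M+1$ segments. In a segment with at least two cells, either all cells have mean $\ge1/2$ or all have mean $\le-1/2$. Call the segment positive or negative accordingly. Call it long if its length is at least $\zeta t$, where $\zeta=1/(100(2M+1))$. The short segments cover at most $t/100$ points. If all long segments have the same sign, the desired conclusion about $m_{t/2}$ and $m_t$ follows.

Suppose that a long positive segment precedes a long negative one. The other order is treated in the same way. Let $\tau$ maximize $S$ between the start of the first segment and the end of the second. Then $\tau$ is at distance at least $H=\lfloor\zeta t/2\rfloor$ from both of these ends, and for $1\le a\le H$,
$$
S^-_a=S(\tau)-S(\tau-a)\ge0,\qquad S^+_a=S(\tau)-S(\tau+a)\ge0.
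$$
The terms of $I_\tau$ with $j\le0$ contribute at most $\sum_{i\le\tau}(J(i)+\beta/k)\le3\beta$, because the past ends with $y$. The terms with $j>\tau$ and $j-i>H$ have total modulus at most $t\beta/H=O(1)$. Put $J''(u)=J(u)-2J(u+1)+J(u+2)\ge6\beta/(u+2)^4$. Summation by parts in both variables gives
\begin{align*}
I_\tau&=\sum_{a,a'=1}^HJ(a+a'-1)\,\sigma_{\tau+1-a}\,\sigma_{\tau+a'}+O(1)\\
&=-\sum_{a,a'=1}^\infty J''(a+a'-1)\,S^-_{\min(a,H)}\,S^+_{\min(a',H)}+O(1).
\end{align*}
All terms of the last sum are nonnegative.

Consider the powers of two $q\in[t^{3/4},H/2]$ for which no endpoint of a segment lies at distance between $q/10$ and $2q$ from $\tau$. Each endpoint excludes at most five values, so $\frac14\log_2t-O(1)$ values remain. For such a $q$ and $q\le a<2q$ we have $|S^\pm_a|\ge0.45q-0.1q-O(d)\ge q/4$. Hence the terms with $a,a'\in[q,2q)$ add up to at least $\beta/700$. It follows that
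$$
I_\tau\le-\frac{\beta}{2800}\log_2t+O(1).
$$
For large $t$ this contradicts (\ref{energy}), and the lemma is proved.

\bigskip
We next show that, after any history, there is a chance $e^{-O(k)}$ of reaching a time when the sign of the future is undecided. For powers of two $2\le r<k$, let $A$ be the event that the next $r-1$ spins have a positive sum.

\begin{lemma}\label{Lbal}
There are constants $c_1>0$ and $C_3$, independent of $r$, such that the following holds for large $k$ and $L=\lceil C_1^{4k}\rceil$. Given any value of $V_0^m$, with probability at least $e^{-C_3k}$ there is an $n\in(m,m+L]$ such that $V_0^n$ ends with $y$ and $c_1\le P(A|V_0^n)\le1-c_1$.
\end{lemma}

\pf
Let $Q$ be the conditional law of $V_{m+1}^{m+L}$, and write $\rho=\rho_L$. By (I2), the relative entropy of $\rho$ with respect to $Q$ is at most $C_2\log L$. Apply the chain rule to consecutive blocks of length $2k$, and then Pinsker's inequality. We find a position $h$ with the following property. If $x$ denotes the first $h$ spins, then the distance between the conditional laws of the next $2k$ spins under $\rho$ and under $Q$ has $\rho$-expectation at most $L^{-1/3}$.

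Place $y$ directly after $x$, let $A$ refer to the spins after $y$, and put $\varphi(x)=Q(A|xy)$. Since $\rho(y)\ge C_1^{-k}$,
\begin{equation}\label{close}
\sum_x\rho(x|y)\,|\varphi(x)-\rho(A|xy)|\le2C_1^kL^{-1/3}\to0.
\end{equation}
Reversing all spins outside $y$ exchanges $A$ and $A^c$, and it changes the energy by at most $4\sum_dJ(d)\le8\beta$. So $\rho(A|y)$ lies in $[1/C_1,1-1/C_1]$. Put $c_0=1/(4C_1)$. By (\ref{close}), each of the sets $\{\varphi\ge c_0\}$ and $\{\varphi\le1-c_0\}$ has probability at least $c_0$ under $\rho(\cdot|y)$, and hence at least $c_0C_1^{-k}$ under $\rho$.

Draw $x^+$ and $x^-$ independently from $\rho$. With probability at least $c_0^2C_1^{-2k}$, they fall in the first and the second set respectively. For $0\le t\le h$, splice the first $t$ spins of $x^+$ to the last $h-t$ spins of $x^-$. These words lead from $x^-$ to $x^+$ by single changes. By (I1), each change multiplies or divides $\varphi/(1-\varphi)$ by at most $C_1^2$. So one of the words lies in the set $\{c_1\le\varphi\le1-c_1\}$, where $c_1>0$ depends only on $C_1$.

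By (I2), the law of each spliced word is at most $L^{2C_2}$ times the law of $x$ under $Q$. Therefore
$$
Q(c_1\le\varphi\le1-c_1)\ge\frac{c_0^2\,C_1^{-2k}}{(L+1)L^{2C_2}}.
$$
The word $y$ then follows with probability at least $C_1^{-k}$. This proves the lemma.

\bigskip
\noindent{\bf Step 4. The counterexample.}
Take all entries of $z$ equal to $(1,1)$, so that $G=1$ by (M2). Let $k$ be a large power of two, put $K=k$ and $b=1/k$, and let $s$ be the mean of its $k$ arguments.

Let $n_0$ be a time as in Lemma~\ref{Lbal}, and put $p=P(A|V_0^{n_0})$. Let $Q_\pm$ be the conditional law of the future, reweighted by $e^{\pm m_k}$. By Lemma~\ref{Lrig}, outside an event of probability $2/r$ we have $m_k\ge0.4$ on $A$ and $m_k\le-0.4$ on $A^c$. So
$$
\frac{Q_+(A)}{Q_+(A^c)}\ge\frac{e^{0.4}(p-2/r)}{e^{-0.4}(1-p)+2e/r}\ge\frac{2p}{1-p},
$$
once $r$ is large in terms of $c_1$. Fix such an $r$. In the same way, the odds of $A$ under $Q_-$ are at most $p/(2(1-p))$. Hence $Q_+(A)-Q_-(A)\ge c_2$ for a constant $c_2>0$.

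The event $A$ depends on fewer than $r$ spins. So there is a word $u$, of length less than $r$, after which the conditional probabilities of the next spin under $Q_+$ and $Q_-$ differ by at least $c_2/r$. This word follows time $n_0$ with probability at least $C_1^{-r}$. With $n=n_0+|u|$ we have
$$
\big(1\pm s(V_{n+1}^{n+k})/k\big)^k=e^{\pm m_k}\big(1+O(r/k)\big).
$$
So when $u$ follows and $k$ is large, the time $n$ is $\epsilon$-sensitive for $\epsilon=c_2/(2r)$.

Thus every stretch of length $L+r$ contains an $\epsilon$-sensitive time with conditional probability at least $e^{-C_3k}C_1^{-r}$. By comparison with a binomial variable, there is a constant $C_4$ such that $[0,T]$ contains at least $Te^{-C_4k}$ sensitive times with probability tending to one, provided that $Te^{-C_4k}\to\infty$. Take $\ell=C_5k$, with a fixed integer $C_5\ge\max(C_4,3)/\delta$. The hypotheses of Lemma~\ref{Lsur} then hold as $k\to\infty$, for every old process and every $D$.

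Apply that lemma repeatedly, with $F$ the sure event. Choose $k_j\ge2k_{j-1}$ so large that the amplitudes $1/k_j$ are small enough for (\ref{limit}). The errors of the final process have limit superior at least $\epsilon/3$ almost surely. Its $j$th tag has cost $3/k_j$ and range at most $2C_5k_j$. Lemma~\ref{Lmod} gives $v_m\le C/m$, with $C$ independent of the estimators. This proves Theorem~\ref{T2}.

\section{Proof of Theorem~\ref{T3}}

We estimate $\gamma$, and forecast when the estimate shows that the distant future has little effect on the next symbol. Only large $n$ matter. Put
$$
k=\lfloor\log\log n\rfloor,\qquad e_n=\omega_k+n^{-1/4},\qquad L=\lfloor e_n^{-1/2}\rfloor.
$$
For a context $x$, consisting of $k$ symbols on each side of a position, let $\hat\gamma(a|x)$ be the relative frequency of $a$ among the occurrences of $x$ in $X_0^n$.

Suppose that the process is Gibbs with $v_k=O(\omega_k)$. We claim that, eventually almost surely, all words of length $2k+1$ occur in $X_0^n$ and
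\begin{equation}\label{est}
\sup|\log\hat\gamma-\log\gamma|=O(e_n).
\end{equation}
Given everything before it, a block of length $2k+1$ equals a prescribed word with probability at least $(\min\gamma)^{2k+1}=(\log n)^{-O(1)}$. By Azuma's inequality and the Borel--Cantelli lemma, eventually each such word occurs at least $n^{0.99}$ times.

Next, split the positions in $[k,n-k]$ into residue classes modulo $2k+1$. For one class, condition on all symbols outside it, which fixes the contexts, and reveal its symbols in order. Each conditional probability is an average of values of $\gamma$ with the given context, so it is within a factor $e^{v_k}$ of any such value. By Azuma's inequality, the number of letters $a$ in context $x$ differs from the sum of these conditional probabilities by at most $n^{2/3}$, except with probability $2\exp(-n^{1/3}/2)$. There are only $(\log n)^{O(1)}$ choices of $a$, $x$ and the class. The Borel--Cantelli lemma now gives (\ref{est}).

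When all words of length $2k+1$ occur, use $\hat\gamma$ and the observed past in (\ref{prod}), for the block of positions $n+1,\dots,n+L$. For each right boundary $z\in{\cal X}^k$ this gives a law $\hat\pi(z)$ for $X_{n+1}$. Put $\Delta_n=\max_{z,z'}\|\hat\pi(z)-\hat\pi(z')\|$.

We also need the recurrence times of Morvai \cite{Morvai}. Let $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which an occurrence of the word $X_0^{\tau_{j-1}}$ ends. He proved that, for every stationary process, the distance between $p_{\tau_j}$ and the empirical distribution of $X_{\tau_1+1},\dots,X_{\tau_{j-1}+1}$ tends to zero almost surely. The result is stated there for two letters, and its proof applies unchanged to each letter of a finite alphabet.

At time $n$, use the first of the following rules which applies. Abstain if none does.
\begin{itemize}
\item[I.] If some word of length $2k+1$ is missing from $X_0^n$, give the estimate of \cite{MWfor}.
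\item[II.] If $\Delta_n\le L^{-1/2}$, give $\hat\pi(o,\dots,o)$.
\item[III.] If $n$ is one of the times $\tau_j$, give Morvai's estimate.
\end{itemize}
Rule III ensures infinitely many forecasts, and it is always consistent.

For a Gibbs process with $v_k=O(\omega_k)$, Rule I is used only finitely often. By (\ref{est}), $\hat\pi(z)$ is within $O(Le_n)=O(1/L)$ of $\pi_L(y,\bar z)$ for all extensions $y$ of the observed past and $\bar z$ of $z$. Since $p_n$ is an average of such laws, the error under Rule II is at most $L^{-1/2}+O(1/L)$. This tends to zero.

A Markov chain in which every word has positive probability is Gibbs, with $v_k=0$ for large $k$. Lemma~\ref{Lcut} then gives $\Delta_n\le\eta_L+O(1/L)=O(1/L)$, so eventually Rule II applies at every time. For a Markov chain with a forbidden word, eventually Rule I applies at every time. It is consistent there, because the law of the next symbol given the past has a continuous version. This proves Theorem~\ref{T3}.

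\section{Proof of Theorem~\ref{T4}}

Now let $V$ be a sequence of independent fair signs. With finitely many tags, $X$ is then a Markov chain. Indeed, the conditional law of the future of $V$ is the product law reweighted by the factors $1+U_iB_i$ at a bounded number of recent positions, so only a bounded part of the past matters. In place of the phase transition, we build a chain of couplings between majorities of longer and longer blocks.

Put $\alpha_j=2^{-j}/100$. Divide the positive integers into consecutive blocks $\Lambda_0=\{1\},\Lambda_1,\Lambda_2,\dots$. For a time $n$, let $s_j$ be the number $2^{-j}\sum_{i\in\Lambda_j}V_{n+i}$, truncated to $[-1,1]$. Take $\Lambda_j$, $j\ge1$, so long that $P(|s_j|<1)\le\alpha_j$. The $s_j$ are independent and symmetric, $s_0=V_{n+1}$, and $\Lip s_j\le2^{1-j}$.

At stage $j\ge1$ we add two tags. The first, a {\it link}, has $s=s_{j-1}s_j$ and all signs equal to $1$. The second, a {\it probe}, has $s=s_j$, and its signs will come from Lemma~\ref{Lsur}. For each of them we first choose the amplitude $b\le2^{-j-2}$ small enough for (\ref{limit}). We then put $K=\lceil(j+3)/b\rceil$, and finally we take $\ell$ large. The costs are $O(j2^{-j})$, so the final process is Gibbs by Lemma~\ref{Lmod}.

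For either tag of stage $j$, put $g(u)=\big((1+bu)/(1+b)\big)^K$. The polynomial $g(u)+g(-u)$ is even and has nonnegative coefficients. Hence
\begin{equation}\label{even}
g(1)=1,\qquad g(u)+g(-u)\le1+e^{-2bK}\le1+\alpha_j\quad\mbox{for }|u|\le1.
\end{equation}

Along with the tags we build the word $z$, starting from the empty word. The $D$ of each new tag is the current length of $z$. Call a match $(w,t)$ of a tag {\it pending} at time $n$ if $t<n<t+2D+K+k$. We keep the length of $z$ at least as large as every range so far. We also ensure the following, whenever $(Z,U)$ spells $z$ up to time $n$.
\begin{itemize}
\item[(a)] No probe has a pending match.
\item[(b)] Each link has exactly one pending match. It satisfies $\psi_w(t)=1$ and $t+2D+K=n$. At its $K$ positions $U=1$, and no other tag contributes there.
\end{itemize}
After adding a link, extend $z$ to the left so that its $Z$-part is preceded by a word of $W$ followed by $D+K$ ones, with $U=1$ at the new positions. After adding either kind of tag, pad $z$ on the left with $(1,1)$ until its length reaches the new range.

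For a new link, (b) follows from (M1) and (M2). For a new probe, the window of a pending match would contain at most $D\le\delta\ell$ minus signs, so (M2) gives (a). A new tag could contribute to the last $D$ positions only through a pending match, so it does not contribute there. Thus (a) and (b) remain true for the earlier tags.

When the $j$th probe is about to be added, (a) and (b) show that, for $n\ge D$,
$$
G=\prod_{i=1}^jg_i(s_{i-1}s_i)\times(\mbox{a positive function of }V_0^n),
$$
where $g_i$ is the function $g$ of the $i$th link. So $q_\varsigma(n)$ is the probability of $s_0=1$ after reweighting by $g(\varsigma s_j)\prod_{i\le j}g_i(s_{i-1}s_i)$, where $g$ belongs to the probe. Integrate out $s_0,s_1,\dots,s_j$ in this order, using symmetry and (\ref{even}). The total weight is at most
$$
2^{-j-1}(1+\alpha_j)\prod_{i=1}^j(1+\alpha_i).
$$
The event $s_0=\dots=s_j=\varsigma$ alone has weight at least $2^{-j-1}\prod_{i=1}^j(1-\alpha_i)$. Hence $q_+(n)\ge0.97$ and $q_-(n)\le0.03$, and every time $n\ge D$ is $0.9$-sensitive.

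Let $f_n$ be the given forecast when $n$ is one of the stopping times, and let it be arbitrary otherwise. Let $F$ be the event that every integer in $[\ell,T]$ is one of the stopping times. It is determined by $X_0^T$. Its probability for the old process tends to one as $\ell\to\infty$, because the old process is a Markov chain. So Lemma~\ref{Lsur} supplies the signs of the probe, with $\epsilon=0.9$.

By (\ref{limit}), the final process almost surely produces an error of at least $0.3$ at infinitely many of the stopping times. This proves Theorem~\ref{T4}.

\end{document}
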